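# A FILTERED LANCZOS METHOD THAT ADAPTS TO THE SPECTRUM FOR FUNCTIONS OF SYMMETRIC MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical error bound for the Lanczos approximation of $f(A)b$, with $A$ symmetric and $\|b\|=1$, requires polynomial approximation of $f$ on the whole spectral interval, gaps included. We remove the gaps by modifying the approximant. After $m+k$ steps, at most $k$ Ritz values are discarded by two tests on the tridiagonal matrix, and a polynomial of degree less than $m$ is fitted to $f$ at the others. For every bounded $f$, the error is at most three times the best uniform approximation error of that degree on a set lying within $4\|A\|/k$ of the spectrum. No prior spectral information is used. This width is optimal, up to a constant factor, among methods that evaluate $f$ only at Ritz values. As a consequence, Knizhnerman's theorem on adaptation to the spectrum for $A^{-1}b$ extends, for the modified approximant and spectra of positive capacity, to all functions analytic near the spectrum and to all steps. A version of the bound allows rounding errors in the Lanczos recurrence. For the unmodified method, we show that a compact part of any one gap is free of Ritz values at least once in a bounded number of steps, and that this fails for two gaps.

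**Key words.** Lanczos method, matrix function, adaptation to the spectrum, spurious Ritz values, spectral gap, upper and lower error bounds

**AMS subject classifications.** 65F60, 65F10, 42C05

## 1. Introduction: the problem and its background.

### 1.1. The problem.

Let $A$ be a real symmetric matrix or a bounded self-adjoint operator, let $S$ be its spectrum, and let $\|b\|=1$. In $n$ steps, the Lanczos process yields an orthonormal basis $Q=[q_1\cdots q_n]$ of $\operatorname{span}\{b,\dots,A^{n-1}b\}$ and a tridiagonal matrix $H=H_n$ such that

$$AQ=QH+\beta_nq_{n+1}e_n^T. \tag{1.1}$$

The Lanczos approximant to $f(A)b$ is $u_n=Qf(H)e_1$. It satisfies

$$\|f(A)b-u_n\|\le 2\min_{\deg p<n}\ \sup_{x\in[\min S,\,\max S]}|f(x)-p(x)| \tag{1.2}$$

(see [9, 21]).

The vector $f(A)b$ depends only on the values of $f$ on $S$, so one would like to have $S$ in place of the interval. The difference is decisive for the inverse of an indefinite matrix, for the sign function, and for spectral projectors. For these functions (1.2) does not even imply convergence.

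The obstacle is that Ritz values, the eigenvalues of $H$, may fall into gaps of $S$. If $S$ were known, one could simply apply a best polynomial on $S$. We ask whether comparable accuracy can be extracted from the Lanczos process alone, for all $f$ and $S$.

### 1.2. Notation.

Arithmetic is exact except in Section 2.3. We assume that the process does not terminate during the steps considered, since termination gives $f(A)b$ exactly. Functions are Borel measurable and may be complex-valued. For $\Sigma\subset\mathbb R$, put

$$\|f\|_\Sigma=\sup_\Sigma|f|,\qquad E_j(f;\Sigma)=\min_{\deg p\le j}\|f-p\|_\Sigma .$$

Let $\mu$ be the spectral measure of $(A,b)$ and $p_j$ its orthonormal polynomials, so that $q_{j+1}=p_j(A)b$. Set

$$K_j(x,y)=\sum_{i=0}^jp_i(x)p_i(y).$$

For real $x$, the number $K_j(x,x)$ is the maximum of $|p(x)|^2/\|p(A)b\|^2$ over nonzero $p$ with $\deg p\le j$. Multiplying the maximizer by a polynomial $\varphi$ gives

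$$|\varphi(x)|^2K_j(x,x)\le\|\varphi\|_S^2\,K_{j+l}(x,x),\qquad \deg\varphi\le l. \tag{1.3}$$

Write $Hz_i=\theta_iz_i$ with orthonormal eigenvectors. Their signs are chosen so that

$$z_i=\sqrt{w_i}\,[p_0(\theta_i),\dots,p_{n-1}(\theta_i)]^T,\qquad w_i=\frac1{K_{n-1}(\theta_i,\theta_i)},\qquad \sum_iw_i=1. \tag{1.4}$$

Finally,

$$\rho_m(z)=\min\{\|r(A)b\|:\ \deg r\le m,\ r(z)=1\}$$

is the minimal residual norm at step $m$ for the system $(A-zI)x=b$.

### 1.3. Existing results for matrix functions.

The Lanczos approximant is nearly optimal in its Krylov subspace for Stieltjes functions of positive definite matrices [5, 22]. A similar statement holds for rational functions with real poles outside the spectral interval [1]. The paper [1] also introduces *near spectrum optimality*, meaning a bound by best approximation on $S$ itself, and proves such a bound for $A^{-1/2}b$.

For singularities inside the interval, the contour bounds of [3] depend on the position of the Ritz values. Harmonic Ritz values keep one prescribed gap clear, which has been used for the sign function [11]. In finite precision, the a priori bounds for general $f$ in [10, 17] involve an interval containing the whole spectrum.

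### 1.4. Earlier results on adaptation to the spectrum, and the new ones.

For $f(x)=1/x$, let $r_j=b-Au_j$ and $d=\operatorname{dist}(0,S)>0$. The best of $r_0,\dots,r_m$ has norm at most $\sqrt{m+1}\,\rho_m(0)$; see [4]. Knizhnerman [16] proved that two consecutive steps suffice:

$$\min(\|r_{m-1}\|,\|r_m\|)\le\frac{\sqrt2\,\beta_m}{d}\,\rho_{m-1}(0). \tag{1.5}$$

This is a non-asymptotic form of his theorem on adaptation to the spectrum [15]. With $g$ the generalized Green function of $S$ with pole at infinity, that theorem reads

$$\limsup_{m\to\infty}\ \min(\|r_{m-1}\|,\|r_m\|)^{1/m}\le e^{-g(0)}. \tag{1.6}$$

Denisov and Simon [8] proved the related fact that one of two consecutive steps has no Ritz value within a distance of order $d^2/\|A\|$ from zero. Remark 4.2 of [16] names loss of orthogonality as the obstacle to proving adaptation in computer arithmetic.

In Section 2 we define a filtered approximant and prove (1.2) for it with a thin neighborhood of $S$ in place of the interval. The price is $k$ additional steps and the constant 3 instead of 2. We deduce counterparts of (1.5) and (1.6) for analytic functions, a bound on $S$ itself for spectral projectors when $k$ is large enough, and a bound that needs no orthogonality. Section 3 bounds the width of the neighborhood from below. Section 4 shows that choosing a good step of the unmodified method handles one gap, but in general not two.

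## 2. An upper error bound.

### 2.1. The filtered approximant.

Let $n=m+k$ with $m,k\ge1$. Denote by $y_i\in\mathbb R^m$ the first $m$ components of $z_i$. Put

$$X=\operatorname{diag}\Big(\min\Big\{1,\frac{n-j}{k}\Big\}\Big)_{j=1}^n,\qquad C=HX-XH,\qquad\gamma=\|C\|>0.$$

Discard $\theta_i$ if at least one of the following holds:

* **(T1)** $\|y_i\|^2<1/(4k+1)$;
* **(T2)** $\|Xz_i\|<1/4$, and $|\theta_l-\theta_i|>4\gamma$ for all $l\ne i$.

Let $\mathcal G$ be the set of retained indices, and define

$$W=\sum_{i\in\mathcal G}y_iy_i^T,\qquad c(f)=W^{-1}\sum_{i\in\mathcal G}\sqrt{w_i}\,f(\theta_i)\,y_i,\qquad \tilde u=[q_1\cdots q_m]\,c(f). \tag{2.1}$$

By (1.4), $\tilde u=s(A)b$, where $s$ minimizes $\sum_{i\in\mathcal G}w_i|f(\theta_i)-s(\theta_i)|^2$ over $\deg s<m$. The tests involve only $H$, so they are the same for all $f$. If nothing is discarded, $c(f)$ consists of the first $m$ components of $f(H)e_1$.

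For a compact set $\Sigma\subset\mathbb R$, let $\Sigma_k$ be the set of real $x$ satisfying both

$$\operatorname{dist}(x,\Sigma)\le\frac4k\max_{\lambda\in\Sigma}|\lambda| \tag{2.2}$$

and

$$|\varphi(x)|\le\sqrt{4k+1}\,\|\varphi\|_\Sigma\quad\text{whenever }\deg\varphi\le k. \tag{2.3}$$

This set is compact, contains $\Sigma$, and increases with $\Sigma$.

**THEOREM 2.1.** *All retained Ritz values lie in $S_k$, and $W\succeq\frac14I$. In particular, at most $k$ Ritz values are discarded. For every $f$ bounded on $S_k$ and every polynomial $p$ of degree less than $m$,*

$$\|f(A)b-\tilde u\|\le\|(f-p)(A)b\|+2\Big(\sum_{i\in\mathcal G}w_i|f(\theta_i)-p(\theta_i)|^2\Big)^{1/2}. \tag{2.4}$$

*Consequently,*

$$\|f(A)b-\tilde u\|\le3\,E_{m-1}(f;S_k). \tag{2.5}$$

*Proof. Step 1: the retained values lie in $S_k$.* Let $i\in\mathcal G$. Since (T1) does not hold, (1.4) gives

$$\frac{K_{m-1}(\theta_i,\theta_i)}{K_{n-1}(\theta_i,\theta_i)}=\|y_i\|^2\ge\frac1{4k+1}.$$

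Together with (1.3), this proves (2.3) for $x=\theta_i$ and $\Sigma=S$.

Let $T$ be the block of $H$ in rows and columns $m,\dots,n$, and let $D=\operatorname{diag}(\mathrm i^j)$ have the same size. The only nonzero entries of $C$ are $C_{j+1,j}=-C_{j,j+1}=\beta_j/k$ for $m\le j<n$. Hence

$$\gamma=\frac1{2k}\|D^*TD-DTD^*\|\le\frac{\|A\|}k. \tag{2.6}$$

If the last component of $v\in\mathbb R^n$ vanishes, then $AQv=QHv$ by (1.1), and so

$$\operatorname{dist}(\theta_i,S)\,\|v\|\le\|(H-\theta_iI)v\|. \tag{2.7}$$

Since (T2) does not hold, there are two cases. If $\|Xz_i\|\ge1/4$, take $v=Xz_i$. Its last component vanishes, and $(H-\theta_iI)v=Cz_i$. Otherwise $|\theta_l-\theta_i|\le4\gamma$ for some $l\ne i$, and we take a nonzero $v\in\operatorname{span}\{z_i,z_l\}$ with zero last component. In both cases (2.7) gives $\operatorname{dist}(\theta_i,S)\le4\gamma$. Now (2.2) follows from (2.6).

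*Step 2: the discarded values can be spared.* Let $\mathcal B_1$ and $\mathcal B_2$ be the sets of indices satisfying (T1) and (T2). Orthonormality of the $z_i$ gives

$$\sum_{i=1}^ny_iy_i^T=I_m,\qquad\sum_{i=1}^n(1-\|y_i\|^2)=k.$$

For $i\in\mathcal B_1$ we have $\|y_i\|^2<(1-\|y_i\|^2)/(4k)$. Therefore

$$\Big\|\sum_{i\in\mathcal B_1}y_iy_i^T\Big\|\le\frac14. \tag{2.8}$$

Next let $v=\sum_{i\in\mathcal B_2}a_iz_i$ be a real unit vector, and put $a_l=0$ for $l\notin\mathcal B_2$. Since $z_l^TCz_i=(\theta_l-\theta_i)z_l^TXz_i$,

$$z_l^TXv=a_l\,z_l^TXz_l+\sum_{i\in\mathcal B_2,\ i\ne l}\frac{a_i\,z_l^TCz_i}{\theta_l-\theta_i},\qquad 1\le l\le n. \tag{2.9}$$

By (T2), the first terms form a vector of norm at most $1/4$. The points $\theta_i$ in the sum are more than $4\gamma$ away from each other and from $\theta_l$, so

$$\sum_{i\in\mathcal B_2,\ i\ne l}\frac1{(\theta_l-\theta_i)^2}\le2\sum_{j\ge1}\frac1{(4\gamma j)^2}=\frac{\pi^2}{48\gamma^2}.$$

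Apply the Cauchy–Schwarz inequality to the sum in (2.9) and add over $l$. The vector of these sums has squared norm at most

$$\frac{\pi^2}{48\gamma^2}\sum_{i\in\mathcal B_2}a_i^2\|Cz_i\|^2\le\frac{\pi^2}{48}.$$

The first $m$ components of $Xv$ form the vector $\sum a_iy_i$. Thus

$$\Big\|\sum_{i\in\mathcal B_2}y_iy_i^T\Big\|\le\Big(\frac14+\frac\pi{\sqrt{48}}\Big)^2<\frac12. \tag{2.10}$$

Inequalities (2.8) and (2.10) give $W\succeq\frac14I$. Since $W$ has rank $m$, at least $m$ indices are retained.

*Step 3: the error.* Let $Y$ have the columns $y_i$, $i\in\mathcal G$. Then $W=YY^T$ and $\|W^{-1}Y\|=\|W^{-1}\|^{1/2}\le2$. Hence, for any function $h$,

$$\|c(h)\|\le2\Big(\sum_{i\in\mathcal G}w_i|h(\theta_i)|^2\Big)^{1/2}. \tag{2.11}$$

If $\deg p<m$, then $p(H)e_1$ consists of a vector $a$ of length $m$ followed by zeros. Multiplication by $z_i^T$ gives $\sqrt{w_i}\,p(\theta_i)=y_i^Ta$, so $c(p)=a$. It follows that

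$$[q_1\cdots q_m]\,c(p)=Qp(H)e_1=p(A)b.$$

Thus $f(A)b-\tilde u=(f-p)(A)b-[q_1\cdots q_m]\,c(f-p)$, and (2.11) gives (2.4). Step 1 then gives (2.5). $\square$

**REMARK 2.2.** Condition (2.3) can make $S_k$ much thinner than (2.2) suggests. If $S$ has at most $k$ points, then $S_k=S$. If $\lambda\in S$ is at distance $\Delta>0$ from the rest of $S$, use

$$\varphi(x)=(x-\lambda)\Big(1-\frac{(x-\lambda)^2}{4\|A\|^2}\Big)^{\lfloor(k-1)/2\rfloor}.$$

For $k\ge3$, every $x\in S_k$ with $|x-\lambda|\le4\|A\|/k$ then satisfies

$$|x-\lambda|\le6\|A\|\sqrt{4k+1}\,\Big(1-\frac{\Delta^2}{4\|A\|^2}\Big)^{\lfloor(k-1)/2\rfloor}.$$

So the part of $S_k$ around an isolated eigenvalue shrinks exponentially in $k$.

### 2.2. Analytic functions and spectral projectors.

The first corollary is, like (1.5), a bound by individual minimal residuals.

**COROLLARY 2.3.** *Let $f$ be analytic in an open set $U\supset S_k$. Let $\Gamma$ be a rectifiable cycle in $U\setminus S_k$ with winding number one about the points of $S_k$ and zero about the points outside $U$. Then*

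$$\|f(A)b-\tilde u\|\le\frac3{2\pi}\int_\Gamma\frac{|f(z)|\,\rho_m(z)}{\operatorname{dist}(z,S_k)}\,|dz|. \tag{2.12}$$

*Proof.* Fix $z\in\Gamma$ and let $r$ attain $\rho_m(z)$. The polynomial $p(x)=(1-r(x))/(z-x)$ has degree less than $m$, and

$$\frac1{z-x}-p(x)=\frac{r(x)}{z-x}.$$

Because $m\le n-1$,

$$\sum_{i=1}^nw_i|r(\theta_i)|^2=\|r(H)e_1\|^2=\rho_m(z)^2.$$

By (2.4), the error for the function $1/(z-x)$ is at most $3\rho_m(z)/\operatorname{dist}(z,S_k)$. Since $\tilde u$ is linear in $f$, Cauchy's formula gives (2.12). $\square$

**COROLLARY 2.4.** *Let $S$ have positive logarithmic capacity, and let $f$ be analytic in an open set $U\supset S$. Let $\tilde u_n$ be the approximant (2.1) after $n$ steps, where $k\to\infty$ and $k/n\to0$. Then*

$$\limsup_{n\to\infty}\|f(A)b-\tilde u_n\|^{1/n}\le\exp\Big(-\inf_{z\notin U}g(z)\Big). \tag{2.13}$$

*If $S$ is also regular for the Dirichlet problem, for example a finite union of nondegenerate intervals, then*

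$$\limsup_{n\to\infty}\|f(A)b-\tilde u_n\|^{1/n}\le\limsup_{n\to\infty}E_n(f;S)^{1/n}. \tag{2.14}$$

*Proof.* Let $0<G<\inf_{z\notin U}g(z)$. The set $S\cup\{g\le G\}$ is a compact subset of $U$. Choose a cycle $\Gamma$ in $U$, disjoint from this set, with winding number one about it and zero about the points outside $U$. By (2.2), $\Gamma$ is admissible in Corollary 2.3 for large $k$, and its distance from $S_k$ stays bounded below.

The Fekete polynomials $F_m$ of $S$ satisfy $(|F_m(z)|/\|F_m\|_S)^{1/m}\to e^{g(z)}$ locally uniformly off $S$ [20, Section 5.5]. Taking $r=F_m/F_m(z)$ gives

$$\limsup_{m\to\infty}\ \max_{z\in\Gamma}\rho_m(z)^{1/m}\le e^{-G}.$$

Since $m/n\to1$ and $G$ was arbitrary, (2.12) implies (2.13).

Now let $S$ be regular, and let the right-hand side of (2.14) be at most $1/R$ with $R>1$. Such an $R$ exists because $f$ is analytic near $S$. By the Bernstein–Walsh theorem [25], $f|_S$ has an analytic extension to $\{g<\ln R\}$. A regular set has no isolated points, so this extension agrees with $f$ near $S$. By (2.2), it yields the same $\tilde u_n$ for large $n$. Applying (2.13) to it gives the bound $1/R$. $\square$

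For $f(x)=1/x$, (2.13) gives the factor in (1.6) along the full sequence of steps. For a step function, (2.14) shows that the best rate is reached wherever in the gaps the jumps are placed.

For spectral projectors, (2.3) also gives a non-asymptotic bound on $S$ itself, which may be a finite set.

**COROLLARY 2.5.** *Let $L=\sqrt{4k+1}$, and let $f$ take only the values $0$ and $1$ on $S_k$. If $k\ge2m-2$ and $E_k(f;S_k)\le1/(8L)$, then*

$$\|f(A)b-\tilde u\|\le7L\,E_{m-1}(f;S).$$

*Proof.* Put $E=E_{m-1}(f;S)$. If $E>1/(4L)$, take $p=1/2$ in (2.4). The error is then at most $3/2<6LE$.

Otherwise, let $p$ attain $E$ and let $\psi$ attain $E_k(f;S_k)$. Applying (2.3) to $p-\psi$ gives

$$\|p-f\|_{S_k}\le L\Big(E+\frac1{8L}\Big)+\frac1{8L}\le\frac12.$$

Hence $|p-f|\le2|p(1-p)|$ on $S_k$. The polynomial $p(1-p)$ has degree at most $k$ and is bounded by $E(1+E)$ on $S$. Since $E\le1/8$, a second use of (2.3) gives $\|p-f\|_{S_k}\le\frac94LE$. Now apply (2.5). $\square$

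Suppose that all jumps of $f$ are at distance at least $d$ from $S$. For $k\ge8\|A\|/d$, the function $f$ is Lipschitz on $S_k$ with constant $1/d$, and Jackson's theorem gives $E_k(f;S_k)=O(\|A\|/(dk))$. The last hypothesis of the corollary therefore holds beyond a threshold for $k$ that depends only on $\|A\|/d$, whatever the number of jumps.

### 2.3. Loss of orthogonality.

Let $A$ now be a matrix, and let $Q$ and $H$ be computed quantities, with positive off-diagonal entries in $H$. We make two assumptions.

* **(F1)** $Qe_1=b$ and $AQ=QH+\beta_nq_{n+1}e_n^T+F$.
* **(F2)** $H$ is the exact Lanczos matrix of some symmetric $\hat A$ and unit vector $\hat b$, where the spectrum of $\hat A$ lies in $\hat S=S+[-\eta,\eta]$.

These are the standard conclusions of rounding error analysis. Paige [18] established (F1), with columns of $F$ at roundoff level and columns of $Q$ of nearly unit length, so that $\|Q\|$ is at most about $\sqrt n$. Property (F2) is Greenbaum's theorem [13]. See [2] for a version with $\eta$ linear in the unit roundoff.

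**THEOREM 2.6.** *Assume (F1) and (F2), and let (2.1) be evaluated exactly from $Q$ and $H$. Let $\omega>0$ and $\Sigma=\hat S_k\cup(S+[-\omega,\omega])$. For every $f$ bounded on $\Sigma$,*

$$\|f(A)b-\tilde u\|\le(1+2\|Q\|)\,E_{m-1}(f;\Sigma)+\frac{2m^2}{\omega}\,\|F\|_{\mathrm F}\,\|f\|_\Sigma, \tag{2.15}$$

*where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.*

*Proof.* Apply Theorem 2.1 to $(\hat A,\hat b)$. The retained values lie in $\hat S_k$, inequality (2.11) holds, and $[q_1\cdots q_m]\,c(p)=Qp(H)e_1$ for $\deg p<m$. Let $p$ attain $E_{m-1}(f;\Sigma)$, so that $\|p\|_\Sigma\le2\|f\|_\Sigma$. Then

$$f(A)b-\tilde u=(f-p)(A)b-[q_1\cdots q_m]\,c(f-p)+e,\qquad e=p(A)b-Qp(H)e_1.$$

The first two terms give the first term of (2.15).

Since $e_n^TH^le_1=0$ for $l<n-1$, assumption (F1) gives

$$A^jb-QH^je_1=\sum_{l=0}^{j-1}A^{j-1-l}FH^le_1,\qquad j<m.$$

For an eigenpair $(\lambda,v)$ of $A$, it follows that

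$$v^Te=v^TF\,h_\lambda(H)e_1,\qquad h_\lambda(x)=\frac{p(x)-p(\lambda)}{x-\lambda}.$$

By (F2), $\|h_\lambda(H)e_1\|=\|h_\lambda(\hat A)\hat b\|\le\|h_\lambda\|_{\hat S}$.

Let $x\in\hat S$. If $|x-\lambda|>\omega$, then $|h_\lambda(x)|\le2\|p\|_\Sigma/\omega$. Otherwise, Markov's inequality on $[\lambda-\omega,\lambda+\omega]$ gives $|h_\lambda(x)|\le(m-1)^2\|p\|_\Sigma/\omega$. As $h_\lambda=0$ for $m=1$, in all cases $\|h_\lambda\|_{\hat S}\le m^2\|p\|_\Sigma/\omega$. Summing $|v^Te|^2$ over an orthonormal eigenbasis of $A$ yields

$$\|e\|\le\frac{m^2}\omega\,\|p\|_\Sigma\,\|F\|_{\mathrm F},$$

which proves (2.15). $\square$

For instance, $\omega=\eta+4(\|A\|+\eta)/k$ gives $\Sigma=S+[-\omega,\omega]$.

## 3. A lower bound for the width.

Some enlargement of $S$ in (2.5) is unavoidable. Fix $n=m+k$. Call a deterministic method *$\delta$-adaptive* if, for some finite constant $M$, its error is at most

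$$M\,E_{m-1}\big(f;\,S+[-\delta,\delta]\big)$$

for all symmetric matrices with $\|A\|\le1$, all unit vectors $b$, and all bounded $f$ on $\mathbb R$. The approximant (2.1) is $(4/k)$-adaptive.

**THEOREM 3.1.** *Suppose that the output of a $\delta$-adaptive method is determined by $f$ and by the quantities $Q$, $q_{n+1}$, $H$, $\beta_n$ in (1.1). Then $\delta\ge1/(2n+1)$. If $f$ enters only through its values at the eigenvalues of $H$, then $\delta\ge1/(k+2)$.*

*Proof.* Give the point $x_j=-1+2j/(2n+1)$ the weight $4^{-n}\binom{2n+1}j$, for $0\le j\le2n+1$. The even and the odd indices define two probability measures. Their moments agree up to degree $2n$, because a finite difference of order $2n+1$ annihilates polynomials of that degree. Their Jacobi matrices $A$ and $A'$, of size $n+1$, therefore differ only in the last diagonal entry. With $b=e_1$, the two matrices give the same Lanczos data.

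If $\delta<1/(2n+1)$, the $\delta$-neighborhoods of the two spectra are disjoint. Let $f=0$ on one and $f=1$ on the other. The method must be exact for both matrices, so it must return both $0$ and $b$. This is a contradiction.

For the second claim, choose

$$-1=\lambda_0<\theta_1<\lambda_1<\dots<\theta_n<\lambda_n\le1$$

with the first $2k+3$ points equally spaced at distance $1/(k+2)$. By Wendroff's theorem [26], strict interlacing guarantees a Jacobi matrix $A$ with eigenvalues $\lambda_j$ whose leading $n\times n$ block has eigenvalues $\theta_j$. Take $b=e_1$.

If $\delta<1/(k+2)$, at most $m-1$ Ritz values lie in $S+[-\delta,\delta]$. Let $p\ne0$ have degree less than $m$ and vanish at them. Put $f=p$ on $S+[-\delta,\delta]$ and $f=0$ elsewhere. The method cannot distinguish $f$ from the zero function, and it must be exact for both. But $p(A)b\ne0$. $\square$

Thus the order $1/k$ is optimal for methods that evaluate $f$ at Ritz values. When $k$ is proportional to $n$, it is optimal however $f$ is used.

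## 4. The unmodified method: one gap and two gaps.

Estimate (1.5) suggests waiting for a good step instead of filtering. This works for a single gap, which we center at zero.

**THEOREM 4.1.** *Let $S\cap(-d,d)=\emptyset$ and $\|A\|\le\kappa d$, where $d>0$ and $\kappa>1$. Let $0<\tau<1$, and let $N$ be an even integer with*

$$\sinh\frac{N\sqrt{1-\tau^2}}\kappa>\frac{\sqrt2\,\tau}{\sqrt{1-\tau^2}}. \tag{4.1}$$

*Among any $N$ consecutive steps there is a step $n$ with no Ritz value in $[-\tau d,\tau d]$. At that step, every $f$ bounded on $\Sigma=[-\kappa d,-\tau d]\cup[\tau d,\kappa d]$ satisfies*

$$\|f(A)b-u_n\|\le2E_{n-1}(f;\Sigma).$$

*Proof.* Put $x=\tau d$, and let the steps be $j+1,\dots,J$ with $J=j+N$. We first show that

$$K_J(x,-x)\ge\frac{1-\tau^2}{1+\tau^2}\sqrt{K_J(x,x)K_J(-x,-x)}. \tag{4.2}$$

Choose $t\in(x,d)$ with $p_J(t)\ne0$. The Gauss–Radau rule with prescribed node $t$ has $J+1$ distinct real nodes $t_l$ and positive weights $v_l$, and it is exact up to degree $2J$ [12]. Let $\Omega$ be its nodal polynomial.

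No other node $t'$ lies in $(-d,d)$. Otherwise $\Omega(y)^2/((y-t)(y-t'))$ would be a polynomial of degree $2J$ that vanishes at all nodes and has positive $\mu$-integral. Hence $|t_l|\ge t$ for all $l$.

Let $\ell_l$ be the Lagrange polynomials of the nodes. The polynomials $\ell_l/\sqrt{v_l}$ are orthonormal with respect to $\mu$. For the vectors $a=(\ell_l(x)/\sqrt{v_l})_l$ and $a'=(\ell_l(-x)/\sqrt{v_l})_l$, the three kernel values in (4.2) are therefore $a^Ta'$, $\|a\|^2$, and $\|a'\|^2$. Moreover,

$$\frac{a_l}{a_l'}=c\,\frac{t_l+x}{t_l-x}\in[c/R,\,cR],\qquad c=\frac{\Omega(x)}{\Omega(-x)}>0,\quad R=\frac{t+x}{t-x}.$$

Summing the inequalities $(a_l-ca_l'/R)(cRa_l'-a_l)\ge0$ gives

$$c(R+R^{-1})\,a^Ta'\ge\|a\|^2+c^2\|a'\|^2\ge2c\,\|a\|\,\|a'\|.$$

Letting $t\to d$ proves (4.2).

Suppose that each of $p_{j+1},\dots,p_J$ has a zero in $[-x,x]$. The zeros of an orthogonal polynomial are simple, and at most one lies in a gap. So $p_i(x)p_i(-x)\le0$ for $j<i\le J$, and

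$$K_J(x,-x)\le K_j(x,-x)\le\sqrt{K_j(x,x)K_j(-x,-x)}. \tag{4.3}$$

With $T_l$ the Chebyshev polynomial, put

$$\varphi(y)=T_{N/2}\Big(1+\frac{2(d^2-y^2)}{(\kappa^2-1)d^2}\Big).$$

Then $\|\varphi\|_S\le1$ and

$$\varphi(\pm x)=\cosh\Big(N\operatorname{artanh}\sqrt{\frac{1-\tau^2}{\kappa^2-\tau^2}}\Big)\ge\cosh\frac{N\sqrt{1-\tau^2}}\kappa.$$

On the other hand, (1.3), (4.2), and (4.3) give $\varphi(x)^2\le(1+\tau^2)/(1-\tau^2)$. This contradicts (4.1).

At the step so found, the spectra of both $A$ and $H$ lie in $\Sigma$. The error bound follows because $u_n$ is exact for polynomials of degree less than $n$. $\square$

Condition (4.1) holds when $N\ge\sqrt2\,\kappa\tau/(1-\tau^2)$. For $N=2$ this gives a radius of order $d/\kappa$, as in [8]. Any even $N\ge\kappa$ clears the middle half of the gap.

Zeros in several gaps have been studied extensively; see [19]. The following periodic example shows that two gaps need not clear simultaneously.

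**PROPOSITION 4.2.** *There are a bounded Jacobi operator $A$ and a rational function $f$ with no poles on $S$ such that, for $b=e_1$, no subsequence of the Lanczos approximants converges.*

*Proof.* Let the off-diagonal entries of $A$ be $1$, and let the diagonal be $1,0,-1,1,0,-1,\dots$. The trace of the transfer matrix over one period is $x^3-4x$. By Floquet theory [24, Chapter 7], $S$ consists of the set $\{|x^3-4x|\le2\}$ and those zeros of $p_2(x)=x^2-x-1$ at which $|p_3(x)|<1$. The only such zero is $(1+\sqrt5)/2$. Hence

$$\xi_0=-\frac{1+\sqrt5}2,\qquad\xi_1=\sqrt2,\qquad\xi_2=\frac{1-\sqrt5}2$$

lie outside $S$. The points $\xi_0$ and $\xi_2$ lie in one gap, and $\xi_1$ lies in another.

For $n\equiv r\pmod3$, the trailing $2\times2$ block of $H_n$ has the eigenvalue $\xi_r$ with eigenvector $[t,1]^T$. Here $t=\sqrt2-1$ for $r=1$, and $t=(1-\sqrt5)/2$ otherwise. Consider the vector whose entries, read from the last one backward, are

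$$1,\ t,\ 0,\ -t,\ -t^2,\ 0,\ t^2,\ t^3,\ 0,\ \dots$$

It satisfies every equation of $(H_n-\xi_rI)v=0$ except possibly the first. So $H_n$ has an eigenvalue $\theta$ with $|\theta-\xi_r|=O(|t|^{n/3})$.

Since $|\theta|\le3$, the recurrence gives $|p_j(\theta)|\le5^j$. The weight of $\theta$ in (1.4) thus satisfies $\sqrt w\ge5^{-n}$. Take $f(x)=\prod_{r=0}^2(x-\xi_r)^{-q}$, with $q$ so large that $|t|^{-q/3}>5$ for both values of $t$. Along the steps at which $u_n$ exists, $\|u_n\|\ge\sqrt w\,|f(\theta)|\to\infty$. $\square$

For the same $A$, $b$, and $f$, the filtered approximants converge geometrically by Corollary 2.4.

## 5. Concluding remarks.

**REMARK 5.1.** Several ingredients have precedents. Cullum and Willoughby [6] discard Ritz values by a test on the tridiagonal matrix, in order to remove artifacts of rounding. Step 3 in the proof of Theorem 2.1 is the usual stability argument for discrete least squares, as in hyperinterpolation [23]. Cutoffs and commutators like those in (T2) appear in the construction of almost invariant subspaces of tridiagonal matrices [7, 14]. The new point is that one computable choice of nodes both stays in $S_k$ and keeps the fit uniformly stable.

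**REMARK 5.2.** Theorem 4.1 has a consequence for Padé approximation. Let $\mu$ have infinite support contained in two disjoint compact intervals. Letting $\tau\to1$ gives a subsequence along which the diagonal Padé approximants $e_1^T(zI-H_n)^{-1}e_1$ are eventually bounded on each compact set off these intervals. By the theorems of Markov and Vitali, this subsequence converges there locally uniformly to $\int(z-x)^{-1}d\mu(x)$. No regularity of $\mu$ is needed.

**REMARK 5.3.** We have not shown that the factor $\sqrt{4k+1}$ in (2.3) is necessary. Theorem 2.6 covers rounding errors in the Lanczos recurrence, but not those made in evaluating (2.1).
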